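# Quantum Value Iteration without a Value Table for Finite-horizon MDPs with Overlapping Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum value iteration solves a time-dependent, finite-horizon Markov decision process (MDP) to accuracy $\epsilon$ at the optimal rate $1/\epsilon$, but it fills a table with an entry for each of the $S$ states. We keep the rate and remove the table when the transition distributions overlap. Our query bounds are polylogarithmic in $S$ and polynomial in the number of actions $A$ and the horizon $H$.

(1) In the exact dynamics setting, suppose that every transition distribution is at most $\kappa$ times a known reference distribution. Our algorithm **QMVI-1** makes $\tilde O((\kappa A)^{1.5}H^3/\epsilon)$ queries. It then returns $\epsilon$-optimal values and actions at any state on request, at a smaller cost per request. For computing the values of $\kappa$ given states at all time steps, it is optimal up to a factor $\tilde O(AH)$, and classical algorithms need $\Omega(\kappa^2AH^3/\epsilon^2)$ queries.

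(2) If a generative oracle is also available, no reference distribution is needed. Given a bound $C$ on the pushforward coverability of the MDP, which is at most the rank of its transition matrices, **QMVI-2** plans from a given initial state with $\tilde O(C^3A^6H^3/\epsilon)$ queries. Neither oracle suffices alone, even for $C\le3$: one needs $\Omega(\sqrt S)$ queries to the transition probabilities, or $\Omega(A^{H/2-1})$ generative queries.

## 1. Introduction

MDPs are the standard model of sequential decision-making under uncertainty. Their main computational obstacle is the curse of dimensionality: the number of states is exponential in the number of variables that describe a state.

Quantum algorithms accelerate both operations in Bellman's recursion, maximization and averaging. Following the work of Wang et al. (2021) on discounted MDPs, Luo et al. (2025) obtained finite-horizon algorithms that make $\tilde O(S^{1.5}\sqrt AH^3/\epsilon)$ queries to the transition probabilities, or $\tilde O(S\sqrt AH^3/\epsilon)$ queries to a generative model. Doriguello (2026) improved the second bound to $\tilde O(S\sqrt AH^{2.5}/\epsilon)$. These algorithms visit every state, so the curse remains.

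Two known approaches avoid enumerating the states.

The first is nested sampling. Sun et al. (2026) estimate nested expectations, including optimal stopping values, at quantum cost $\epsilon^{-1}\log^{O(H)}(1/\epsilon)$. This is exponential in the horizon.

The second is the classical random grid, or stochastic mesh (Rust, 1997; Broadie & Glasserman, 2004). When transition densities are bounded and can be evaluated, one random sample of states can be reweighted to serve every state-action pair. The cost is polynomial in the horizon, but the standard bound is of order $\epsilon^{-4}$. Belomestny et al. (2025) obtain order $H^9/\epsilon^4$ for finite-horizon MDPs. A mesh has about $\epsilon^{-2}$ points, so running quantum value iteration on it cannot give the rate $1/\epsilon$.

This leaves the following question. *Can a quantum algorithm attain the rate $1/\epsilon$ while avoiding exponential dependence on both the dimension and the horizon?* We show that it can when the transitions overlap. To our knowledge, this is the first such result for the bounded-density class. Our contributions, summarized in Table 1, are as follows.

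- **Exact dynamics setting (Section 3).** Given a reference distribution that dominates the transitions up to a factor $\kappa$, our Quantum Mesh Value Iteration algorithm **QMVI-1** replaces the factor $S^{1.5}$ of Luo et al. by $\kappa^{1.5}$, at the price of a factor $A$. We prove that its dependence on $\kappa$ and $\epsilon$ is optimal and cannot be matched classically.
- **Generative model setting (Section 4).** With both oracles, **QMVI-2** finds its own reference distributions. It applies to every MDP, with the pushforward coverability in the role of $S$.
- **Necessity of both oracles (Section 4.2).** A generative oracle alone requires exponentially many queries in $H$, even if every transition probability is at most $3/S$.

| Access and assumption | Goal | Classical lower bound | Quantum upper bound | Quantum lower bound |
|---|---|---|---|---|
| Probabilities; known reference, ratio $\kappa$ | $V_h^*$ at $\kappa$ states, all $h$ | $\kappa^2AH^3/\epsilon^2$ | $(\kappa A)^{1.5}H^3/\epsilon$ | $\kappa^{1.5}\sqrt AH^2/\epsilon$ |
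| Both oracles; coverability $C$ | $V_0^*(s_0)$ | $1/\epsilon^2$ | $C^3A^6H^3/\epsilon$ | $1/\epsilon$ |
| Probabilities only; $C=1$ | $V_0^*(s_0)$ | | | $\sqrt S$ |
| Generative only; $C\le3$ | $V_0^*(s_0)$ | | | $A^{H/2-1}$ |

*Table 1. Query bounds proved here. Upper bounds are $\tilde O(\cdot)$ and lower bounds are $\Omega(\cdot)$. The last two rows have $\epsilon=1/3$.*

We use the telescoping idea of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). It has been applied to meshes by Belomestny et al. (2015), and combined with quantum mean estimation by An et al. (2021) and Sun et al. (2026). Our main new ingredient is a representation of the value function that has about $1/\epsilon$ stored entries and whose evaluation cost does not compound over time steps.

## 2. Preliminaries

**Notations.** We write $[n]=\{0,\dots,n-1\}$ and $x_+=\max\{x,0\}$. Throughout, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $S$ and $1/\delta$.

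**MDP preliminaries.** An MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,\{P_h\},\{r_h\},H)$ with $|\mathcal S|=S$ and $|\mathcal A|=A$. Taking action $a$ in state $s$ at time $h\in[H]$ earns $r_h(s,a)\in[0,1]$, and the next state has distribution $P_{h|s,a}$. We call $P_{h|s,a}$ a *row*. The expected reward of a possibly randomized policy $\pi$ from $(s,h)$ onward is $V_h^\pi(s)$. The optimal values satisfy $V_H^*=0$ and
$$V_h^*(s)=\max_a\{r_h(s,a)+P_{h|s,a}^{\mathrm T}V_{h+1}^*\}.$$
A policy is *$\epsilon$-optimal* if $\|V_h^*-V_h^\pi\|_\infty\le\epsilon$ for all $h$. Since $S$ may be exponentially large, we represent a policy by a procedure that returns an action when given $(s,h)$.

**Quantum preliminaries.** We count queries to the MDP oracles, their inverses and their controlled versions. Operations on stored data cost no queries. As in Luo et al., we ignore the rounding of real numbers.

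Every procedure below has a query schedule fixed in advance. By deferring measurements, it can be used as a unitary subroutine. We call such a procedure a *circuit* and regard its output as a random variable.

**Theorem 2.1** (Quantum mean estimation, **QME**; Kothari & O'Donnell, 2023). *Given a circuit with real output $X$ and an integer $t\ge1$, one can estimate $\mathbb EX$ within $\sqrt{\operatorname{Var}X}/t$, with probability at least $1-\zeta$, using $O(t\log(2/\zeta))$ calls. The variance need not be known.*

## 3. Exact Dynamics Setting

Here the algorithm reads individual rewards and transition probabilities through the oracle of Luo et al.,
$$O_{\mathcal{QM}}:|s,a,h,y\rangle|0\rangle|0\rangle\mapsto|s,a,h,y\rangle|r_h(s,a)\rangle|P_{h|s,a}(y)\rangle .$$

**Assumption 3.1** (Known reference distributions). The algorithm is given an integer $\kappa\ge2$ and distributions $\mu_1,\dots,\mu_H$ on $\mathcal S$ such that every row satisfies
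$$\sum_y\big(P_{h|s,a}(y)-\kappa\mu_{h+1}(y)\big)_+\le\frac{\epsilon}{2H^2}.$$

The assumption holds with uniform $\mu_h$ if all transition probabilities are at most $\kappa/S$. In particular, every MDP satisfies it with $\kappa=S$. No smoothness is required.

For another example, let the next state be $f_h(s,a)$ plus standard Gaussian noise in any dimension, rounded to a finite grid, where $f_h$ is arbitrary with $\|f_h\|_2\le B$. Take $\mu_h$ to be the rounded standard Gaussian. The Gaussian tail bound for the log-likelihood ratio shows that $\ln\kappa\ge B^2/2+B\sqrt{2\ln(2H^2/\epsilon)}$ suffices.

We begin with the lower bounds, proved in Appendix A.1.

**Theorem 3.2** (Classical and quantum lower bounds). *Let $\kappa\ge8$, $H\ge2$ and $\epsilon\le H/32$. Consider estimating $V_h^*(s)$ within $\epsilon$, for all $h$ and all $s$ in a given set of at most $\kappa$ states, with probability at least $2/3$. On MDPs whose transition probabilities are at most $\kappa/S$, this requires $\Omega(\kappa^2AH^3/\epsilon^2)$ classical queries or $\Omega(\kappa^{1.5}\sqrt AH^2/\epsilon)$ quantum queries. The hard instances have $S=\mathrm{poly}(\kappa,A,H,H/\epsilon)$.*

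### 3.1. Quantum Subroutines

We need three subroutines, proved in Appendix A.2. Each succeeds with probability at least $1-\zeta$. The first two adapt maximum finding (Dürr & Høyer, 1996) and amplitude amplification (Brassard et al., 2002).

**Lemma 3.3** (Maximum searching with estimates, **QMS**). *Suppose that a circuit estimates $q(a)\in[-16,16]$ within $\alpha$ with probability at least $1-\zeta/(8A)$, for each $a\in\mathcal A$. With $\tilde O(\sqrt A)$ calls, one obtains a number within $2\alpha$ of $\max q$ and an action $a$ with $q(a)\ge\max q-6\alpha$.*

**Lemma 3.4** (Rare-event estimation, **QREE**). *Let a circuit $U$ output a state $y$ with total probability at most $p\le1$, and output $\perp$ otherwise. Let a circuit $D(y)$ have output in $[-1,1]$. Then $\mathbb E[\mathbf 1_{y\ne\perp}D(y)]$ can be estimated within $\rho$ using $O((p/\rho)\log(2/\zeta))$ calls to $D$ and $O((\sqrt p/\rho)\log(2/\zeta))$ calls to $U$. No calls are made if $\rho\ge p$.*

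The third estimates many means that share one expensive factor. It uses the gradient method of Jordan (2005), as do Huggins et al. (2022), Cornelissen et al. (2022) and van Apeldoorn et al. (2023). We need a variant that bounds two costs separately in terms of second moments.

**Lemma 3.5** (Batch mean estimation, **QBME**). *Let a circuit $U$ output $(y,w)$ with $|w|\le1$. Let $k_1,\dots,k_d$ take values in $[0,\kappa]$, with $\mathbb Ek_i(y)^2\le\sigma^2$ and $\sigma\ge1$. For $\rho\le1$, all $d$ numbers $\mathbb E[wk_i(y)]$ can be estimated within $\rho$ using $\tilde O(\sigma\sqrt d/\rho)$ calls to $U$ and $\tilde O(\sigma d/\rho)$ evaluations of $(i,y)\mapsto k_i(y)$.*

### 3.2. Speedup on S

We state the algorithm in a form that also serves Section 4.

**Definition 3.6** (Split MDP). A *$(\kappa,\xi)$-split MDP*, for an integer $\kappa\ge2$, has rows
$$P_{h|s,a}(y)=k_{h|s,a}(y)\mu_{h+1}(y)+R_{h|s,a}(y),$$
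where $\mu_{h+1}$ is a distribution, $0\le k_{h|s,a}\le\kappa$, and $R_{h|s,a}\ge0$ has mass at most $\xi$. Each row has mass at most 1, and missing mass ends the episode. A *basic operation* is one call to a circuit that does one of the following:

- evaluates $r$ or $k$;
- samples from $\mu_h$;
- outputs $y$ with probability $R_{h|s,a}(y)$, and $\perp$ otherwise.

**Main idea.** Suppose for now that $R=0$, and let $\eta$ be the error allowed per time step. We write the value function as a sum of corrections of size $2^{-\ell}$, and divide the sum at size $\sqrt\eta$.

A *coarse* estimate, of accuracy $\sqrt\eta$ or worse, needs only about $1/\eta$ stored samples of the next value function. It makes no recursive calls.

The *fine* corrections are smaller than $\sqrt\eta$, so meshes of at most about $1/\eta$ points integrate them accurately enough. At a mesh point, we handle the two parts of the next value function differently. Its fine part is tabulated in advance by QBME. Its coarse part would be too expensive to tabulate, so we estimate it on demand, in superposition.

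Thus tabulation calls fine estimators, fine estimators call coarse ones, and coarse ones call no other estimator. The nesting depth is three for every horizon. A nonzero $R$ adds recursive calls, but their total cost converges geometrically when $\xi$ is small.

**Parameters.** Divide all rewards by $H$, so that values lie in $[0,1]$. Let $L=2m$ be the least even integer with $\eta:=2^{-L}\le\epsilon/(14H^2)$. Put
$$\Gamma=100(L+1),\quad b_\ell=3\cdot2^{-\ell},\quad \zeta=\frac{\delta\eta}{10SAH(L+1)^2},\quad \Lambda=\lceil6\Gamma^2\ln(2/\zeta)\rceil .$$

**Representation.** For each $h\ge1$ and level $j\in\{0,\dots,L\}$, we construct a distribution $\nu_{h,j}$ and two circuits $Z_{h,j}(s)$ and $W_{h,j}(s)$ with outputs in $[0,1]$.

- At a coarse level $j\le m$, we have $\nu_{h,j}=\mu_h$, and $Z_{h,j}=W_{h,j}$ is defined on all states.
- At a fine level $j>m$, the distribution $\nu_{h,j}$ is uniform on a multiset $Y_{h,j}$, the *mesh*. The circuit $Z_{h,j}$ is defined on the mesh. The slower circuit $W_{h,j}$ is defined on all states.

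At $h=H$, we instead let every circuit output 0 and every $\nu_{H,j}$ equal $\mu_H$.

Let $\Delta Z_{h,\ell}$ be the circuit that outputs $Z_{h,\ell}-Z_{h,\ell-1}$ clipped to $[-b_\ell,b_\ell]$, where $Z_{h,-1}=0$. Define $\Delta W_{h,\ell}$ likewise. Set $\hat V_H=0$. Once time step $h+1$ is built, the following deterministic functions are fixed:
$$X_{h,\ell}(s,a)=\mathbb E_{y\sim\nu_{h+1,\ell}}\big[k_{h|s,a}(y)\,\mathbb E\Delta Z_{h+1,\ell}(y)\big],$$
$$\hat Q_h(s,a)=r_h(s,a)+\sum_{\ell=0}^LX_{h,\ell}(s,a)+R_{h|s,a}^{\mathrm T}\hat V_{h+1}.$$
Let $\hat V_h(s)$ be $\max_a\hat Q_h(s,a)$ clipped to $[0,1]$. These functions are never stored in full. The level-$j$ circuits will estimate $\hat V_h$ within $2^{-j}$.

**Algorithm 1: QMVI$(\epsilon,\delta)$ for a split MDP.** For $h=H-1,\dots,1$:

1. *Sketch.* For each $\ell\le L$, store $\Lambda\kappa4^{(m-\ell)_+}$ independent pairs $(y,w)$, where $y\sim\nu_{h+1,\ell}$ and $w$ is the measured output of $\Delta Z_{h+1,\ell}(y)$. Let $\tilde X_{h,\ell}(s,a)$ denote the average of $k_{h|s,a}(y)w$ over these pairs.
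2. For $j=m+1,\dots,L$, in this order:
   - *Mesh.* Draw $Y_{h,j}$ as $\Lambda\kappa4^{L-j}$ independent samples from $\nu_{h,j-1}$.
   - *Table.* For each $\ell$ with $m<\ell\le\min\{L,j+6\}$, use one run of QBME, with $\sigma^2=2\kappa$, to estimate $X_{h,\ell}$ on $Y_{h,j}\times\mathcal A$ within $2^{-j}/\Gamma$. Store the results.

**The circuits.** On input $s$, a level-$j$ circuit applies QMS, with $\alpha=2^{-j}/2$, to an estimator of $\hat Q_h(s,\cdot)$. It clips the resulting number to $[0,1]$. The estimator is the sum of $r_h(s,a)$ and estimates of the terms below, each to accuracy $2^{-j}/\Gamma$.

| Circuit | Terms $\ell\le m$ | Terms $m<\ell\le L$ |
|---|---|---|
| $Z_{h,j}=W_{h,j}$, $j\le m$ | $\tilde X_{h,\ell}$ by QME | $\tilde X_{h,\ell}$ by QME |
| $Z_{h,j}$, $j>m$ | $X_{h,\ell}$ by QREE | $X_{h,\ell}$ from the table; omitted if $\ell>j+6$ |
| $W_{h,j}$, $j>m$ | $X_{h,\ell}$ by QREE | $X_{h,\ell}$ by QREE |

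Here QME is applied to a uniformly random stored pair, using the second-moment bound $27\kappa$. QREE is applied, with $p=2/\kappa$, to the circuit that draws $y\sim\nu_{h+1,\ell}$ and keeps it with probability $k_{h|s,a}(y)/\kappa$.

In all three cases, the estimator also includes the terms
$$\sum_yR_{h|s,a}(y)\,\mathbb E\Delta W_{h+1,\ell}(y),\qquad 0\le\ell\le j,$$
estimated by QREE with $p=\xi$. Each use of QME or QREE has failure probability $\zeta/(16A(L+1))$.

To answer a *request* $(s,h)$, we run $W_{h,L}(s)$ and return $H$ times its output, together with the action found by QMS. This circuit uses only later time steps, so it is defined for $h=0$ too. The returned actions define a randomized policy $\hat\pi$.

The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 3.7** (Correctness of QMVI). *Let $\xi\le1/8$. With probability at least $1-\delta$ over Algorithm 1, the policy $\hat\pi$ is $\epsilon$-optimal, and each request $(s,h)$ returns a number within $\epsilon$ of $V_h^*(s)$ with probability at least $1-\delta/(SH)$.*

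**Theorem 3.8** (Complexity of QMVI). *There is an absolute constant $c_0$ such that the following holds with $\lambda=c_0\log_2^{c_0}(SAH^2\kappa/(\epsilon\delta))$. If $\xi\le1/(8\lambda^2A)$, then Algorithm 1 uses $\tilde O((\kappa A)^{1.5}H^3/\epsilon)$ basic operations, and a request uses $\tilde O(\sqrt\kappa A^{1.5}H^2/\epsilon)$.*

Under Assumption 3.1, let **QMVI-1** be QMVI$(\epsilon/2,\delta)$ with $R=0$ and $k_{h|s,a}=\min\{\kappa,P_{h|s,a}/\mu_{h+1}\}$. We set $k=0$ where $\mu_{h+1}$ vanishes.

**Theorem 3.9** (Guarantee of QMVI-1). *Under Assumption 3.1, QMVI-1 has the guarantees of Theorem 3.7 for $\mathcal M$. It makes $\tilde O((\kappa A)^{1.5}H^3/\epsilon)$ queries to $O_{\mathcal{QM}}$, plus $\tilde O(\sqrt\kappa A^{1.5}H^2/\epsilon)$ per request.*

*Proof.* A basic operation costs $O(1)$ queries. The split MDP is $\mathcal M$ with each transition ending the episode with probability at most $\epsilon/(2H^2)$. This lowers every value of every policy by an amount in $[0,\epsilon/2]$. Now apply Theorems 3.7 and 3.8. ∎

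The $\kappa H$ requests needed in Theorem 3.2 fit within the preprocessing bound. Hence QMVI-1 is optimal for that task up to a factor $\tilde O(AH)$.

## 4. Generative Model Setting

A quantum generative oracle is a unitary
$$\mathcal G:|s,a,h\rangle|0\rangle|0\rangle\mapsto|s,a,h\rangle\sum_y\sqrt{P_{h|s,a}(y)}\,|y\rangle|\psi_{s,a,h,y}\rangle,$$
where the auxiliary states are arbitrary, as in Wang et al. (2021). The *pushforward coverability* of $\mathcal M$ (see Amortila et al., 2024) is
$$C(\mathcal M)=\max_h\sum_y\max_{s,a}P_{h|s,a}(y).$$
It is the least ratio with which some distributions $\mu_{h+1}$ dominate all rows. It is at most $\max_h\operatorname{rank}P_h$, because every row is a combination, with coefficients in $[-1,1]$, of a maximum-volume basis of rows.

### 4.1. Planning without a Reference Distribution

We are given both oracles, an initial state $s_0$, and a number $C\ge C(\mathcal M)$. Theorem 3.8 tolerates an uncovered mass of about $1/A$ per row, which can be far larger than $\epsilon$. A mixture of few rows therefore serves as a reference. We collect these rows greedily, in the manner of core-set methods for local planning (Yin et al., 2022).

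Set
$$\xi=\frac{1}{A\log_2^{c_1}(4SAH^2C/(\epsilon\delta))},\qquad \kappa=\lceil4C/\xi\rceil+1 .$$
For a large enough constant $c_1$, the hypothesis of Theorem 3.8 holds at accuracy $\epsilon/2$ and failure probability $\delta/2$. Also set
$$p=\frac{\epsilon}{4\kappa AH^2},\qquad n=\Big\lceil\frac{2\kappa+8\ln(8H/\delta)}p\Big\rceil,\qquad\zeta'=\min\Big\{\xi,\frac\delta{8nH}\Big\}.$$

For a list $\mathcal L$ of rows at time $h$, let $\bar P$ be their sum. We define two procedures.

- **Excess**$(s,a)$ draws $y\sim P_{h|s,a}$. It returns $y$ with probability $(1-\bar P(y)/P_{h|s,a}(y))_+$, and $\perp$ otherwise.
- **Test**$(s,a)$ runs Excess $T=\lceil(12/\xi)\ln(1/\zeta')\rceil$ times. It raises an *alarm* if more than $\xi T/2$ runs return a state.

**Algorithm 2: QMVI-2.** Let the sampler $\chi_0$ return $s_0$. For $h=0,\dots,H-1$:

1. Start $\mathcal L$ with an arbitrary row. Repeat $n$ times: draw $s\sim\chi_h$ and a uniform action $a$; if $s\ne\perp$ and Test$(s,a)$ raises an alarm, append $P_{h|s,a}$ to $\mathcal L$. Abort if $|\mathcal L|>\kappa$.
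2. Freeze $\mathcal L$. Put $\mu_{h+1}=\bar P/|\mathcal L|$ and $k_{h|s,a}=\min\{P_{h|s,a},\bar P\}/\mu_{h+1}$, with $0/0=0$. The sampler for $R_{h|s,a}$ runs Test, returns $\perp$ on an alarm, and otherwise runs Excess afresh.
3. Define $\chi_{h+1}$ as follows. With probability $1/2$, sample from $\mu_{h+1}$. Otherwise draw $s\sim\chi_h$, run the sampler for $R_{h|s,a}$ on $4A$ independent uniform actions, and return the first state produced. Return $\perp$ if $s=\perp$ or no state is produced.

Finally, run QMVI$(\epsilon/2,\delta/2)$ on the resulting split MDP.

The next two theorems are proved in Appendix B.1.

**Theorem 4.1** (Correctness of QMVI-2). *If $C\ge C(\mathcal M)$, then with probability at least $1-\delta$, the request $(s_0,0)$ returns a number within $\epsilon$ of $V_0^*(s_0)$, and $V_0^{\hat\pi}(s_0)\ge V_0^*(s_0)-\epsilon$.*

**Theorem 4.2** (Complexity of QMVI-2). *QMVI-2 can be run with $\tilde O(C^3A^6H^3/\epsilon)$ queries to $O_{\mathcal{QM}}$ and $\mathcal G$, plus $\tilde O(C^{1.5}A^4H^2/\epsilon)$ per request.*

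### 4.2. Lower Bounds

The rate $1/\epsilon$ is optimal, and neither oracle can be dropped. The proof is in Appendix B.2.

**Theorem 4.3** (Lower bounds). *Consider estimating $V_0^*(s_0)$ within $\epsilon\le1/3$ with probability at least $2/3$.*

1. *With both oracles, $\Omega(1/\epsilon)$ quantum or $\Omega(1/\epsilon^2)$ classical queries are necessary, even if $H=2$ and $C(\mathcal M)=1$, provided $S\ge1/\epsilon^2$.*
2. *With $O_{\mathcal{QM}}$ alone and no reference distribution, $\Omega(\sqrt S)$ quantum queries are necessary, even if $H=2$ and $C(\mathcal M)=1$.*
3. *For all $A\ge2$ and $H\ge3$, there is an $S$ with $\log S=O(H^3\log A)$ for which an algorithm given only $\mathcal G$ and the rewards needs more than $A^{H/2-1}/100$ queries. This holds even if all transition probabilities are at most $3/S$.*

QMVI-1 solves the MDPs in part 3 with $\mathrm{poly}(A,H)$ queries at $\epsilon=1/3$. Thus transition probabilities can be exponentially more useful than quantum samples, although the tabular bounds favor the generative oracle.

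## 5. Conclusion

When transitions overlap, the quadratic quantum speedup in accuracy is compatible with exponentially many states and long horizons. Overlap is a real restriction (Bray, 2022); for example, deterministic dynamics can have $C(\mathcal M)=S$. Our bounds count queries rather than gates. The optimal exponents of $A$ and $H$ remain open, and we have not optimized the powers of $C$ and $A$ in Theorem 4.2.

## A. Proofs for the Exact Dynamics Setting

### A.1. Proof of Theorem 3.2

Let $K=2\lfloor\kappa/4\rfloor$ and $\mathcal S=\mathcal S_0\sqcup([n]\times[K])$, where $\mathcal S_0$ consists of the $K$ given states. A state $(i,c)$ pays 1 if $c$ is odd, and all other rewards are 0. From $(i,c)$, the next state is uniform among the $(i',c')$ with $c'\equiv c\pmod2$.

There are $B=K\lfloor H/2\rfloor$ pairs $(s,h)$ with $s\in\mathcal S_0$ and $h<\lfloor H/2\rfloor$. Each of their $AB$ rows has hidden numbers $c_0,\dots,c_{n-1}\in[K]$ and puts probability $1/n$ on each $(i,c_i)$. The remaining rows of $\mathcal S_0$ are uniform on the states with even $c$. All probabilities are at most $1/n\le\kappa/S$.

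A hidden row has Q-value $(H-h-1)\phi$, where $\phi$ is its fraction of odd $c_i$. Note that $H-h-1\ge H/2$.

**Quantum bound.** We use the following theorem of Ambainis (2002). Suppose that a relation joins each input in a set $X$ to at least $M$ inputs in $Y$, and each input in $Y$ to at least $M'$ inputs in $X$. Let $l_{x,z}$ count the inputs related to $x$ that differ from it at bit $z$. If $l_{x,z}l_{y,z}\le l$ whenever related inputs $x,y$ differ at $z$, then distinguishing $X$ from $Y$ takes $\Omega(\sqrt{MM'/l})$ queries.

Let $n$ be the largest even integer below $H/(4\epsilon)$. Call a row *balanced* if $n/2$ of its $c_i$ are odd, and *heavy* if $n/2+1$ are. Let $X$ consist of the inputs in which exactly $B/2$ pairs have one heavy row each, and all other hidden rows are balanced. Define $Y$ likewise with $B/2+1$. A heavy row raises a value by more than $2\epsilon$, so the algorithm distinguishes $X$ from $Y$.

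Relate inputs that differ in one $c_i$. Then $M=BAnK/8$ and $M'\ge BnK/8$. The bits of an input indicate its nonzero entries. At an entry where related inputs differ, the count $l_{\cdot,z}$ is at most $K/2$ for the input in which the entry is nonzero, and at most 1 for the other. The bound is $\Omega(Bn\sqrt{AK})$, as claimed.

**Classical bound.** Put $\gamma=8\epsilon/H\le1/4$. Under the null distribution, all $c_i$ are independent and uniform. Under the alternative for a given row, each $c_i$ of that row is odd with probability $1/2+\gamma$, and uniform given its parity.

Take $n=\Theta(\gamma^{-2}\log(AB))$ so that all fractions $\phi$ are within $\gamma/8$ of their means with probability $0.99$. The affected value then differs by at least $3\epsilon$ between the two cases. So the two transcript distributions have relative entropy $\Omega(1)$.

Reveal $c_i$ for free once $K/2$ of its $K$ entries have been queried. While $c_i$ is unknown, a query finds it with null probability at most $2/K$. The alternative changes every conditional probability by a factor $1+O(\gamma)$ lying in $[1/3,3]$. A query to the affected row therefore contributes $O(\gamma^2/K)$ to the relative entropy. A free revelation contributes $O(\gamma^2)$, which we charge to the preceding $K/2$ queries.

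By the chain rule, each of the $AB$ rows receives $\Omega(K/\gamma^2)$ queries in expectation under the null. Summing over the rows gives the bound. ∎

### A.2. Proofs of the Subroutines

**Proof of Lemma 3.3.** Let $p(\theta)$ be the probability that the estimate for a uniform action is at least $\theta$. If $\theta\le\max q-\alpha$, then $p(\theta)\ge1/(2A)$. If $\theta>\max q+\alpha$, then $p(\theta)\le1/(8A)$. QME with $t=\lceil8\sqrt A\rceil$ has error at most $\sqrt{p(\theta)}/t$, so comparing its output with $1/(4A)$ separates these cases.

Bisection on $[-16,16]$ now gives $v\in[\max q-2\alpha,\max q+\alpha]$. The event that the estimate is at least $v-2\alpha$ has probability at least $1/(2A)$. Sample an action conditioned on this event by amplitude amplification. Its estimate is inaccurate with conditional probability at most $\zeta/4$, and otherwise $q(a)\ge v-3\alpha\ge\max q-6\alpha$. All other failure probabilities can be reduced at logarithmic cost. ∎

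**Proof of Lemma 3.4.** If $\rho\ge p$, output 0. Otherwise write the target as $p_0\bar w$, where $p_0=\sin^2\theta$ is the success probability of $U$ and $\bar w$ is the conditional mean of $D$.

Let $t$ be the largest odd integer with $t\arcsin\sqrt p\le\pi/2$. Then $1/(3\sqrt p)\le t\le\pi/(2\sqrt p)$. Amplitude amplification with $t$ calls to $U$ preserves the conditional distribution of $y$ and succeeds with probability
$$p_1=\sin^2(t\theta)\ge(2t\theta/\pi)^2\ge p_0/(25p).$$

Use QME on the amplified circuit to estimate $p_1$ and $p_1\bar w$ within $\alpha=\rho/(200p)$. Clip their ratio to $[-1,1]$, taking 0 if it is undefined. The result is within $4\alpha/p_1$ of $\bar w$. Indeed, if $\alpha\le p_1/2$ the denominator is at least $p_1/2$, and otherwise the error is at most 2.

Finally, estimate $p_0$ within $\rho/2$ by QME on $U$, and multiply. The error is at most $\rho/2+4\alpha p_0/p_1\le\rho$. The costs follow from Theorem 2.1. ∎

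**Proof of Lemma 3.5.** Write $x_i=\mathbb E[wk_i(y)]$, so that $|x_i|\le\sigma$. Choose a power of two $N\in[32\sigma/\rho,64\sigma/\rho]$. For $u\in[N]^d$, put
$$z_i=\frac{u_i-(N-1)/2}N,\qquad g(y)=\sum_iz_ik_i(y),\qquad f(u)=\sum_iz_ix_i=\mathbb E[wg(y)].$$

*Step 1: estimating $f(u)$.* For uniform $u$, the $z_i$ are independent, centered and bounded by 1. Thus $\mathbb E_u\mathbb E_yg(y)^2\le d\sigma^2$. By Markov's inequality, $\mathbb E_yg^2\le10^4d\sigma^2$ for all but a fraction $10^{-4}$ of the $u$. Fix such a $u$.

Let $J=\lceil\log_2\sqrt d\rceil$. For fixed $y$, the number $g(y)$ is the mean of $dz_Ik_I(y)$ over a uniform index $I$. This variable has second moment at most $d\|k(y)\|_2^2$. For $0\le j<J$, let $g_j(y)$ be its QME estimate with $t=\lceil2^j\sqrt d\rceil$, clipped to $[-d\kappa,d\kappa]$. With failure probability $1/(4d^2\kappa^2)$, we get
$$\mathbb E(g_j-g)^2\le4^{-j}d\sigma^2+1\le2\cdot4^{-j}d\sigma^2 .$$
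Let $g_J=g$, computed exactly, and let $g_{-1}=0$. Then
$$f(u)=\sum_{j=0}^J\mathbb E[w(g_j-g_{j-1})].$$

The $j$-th variable has second moment $O(4^{-j}d\sigma^2)$. Producing it takes one call to $U$ and $\tilde O(2^j\sqrt d)$ evaluations. QME estimates its mean within $10^{-4}\rho/(J+1)$ using $\tilde O(2^{-j}\sigma\sqrt d/\rho)$ calls. Rounding this count up is harmless because $2^{-j}\sqrt d\ge1/2$. Summing over $j$, we estimate $f(u)$ within $10^{-4}\rho$, with failure probability $10^{-4}$, at the two stated costs.

*Step 2: Fourier sampling.* On the uniform superposition over $u$, compute the estimate $\tilde f$, apply the phase $\exp(2\pi\mathrm iN\tilde f/(4\sigma))$, and uncompute. An accurate estimate has phase error below $0.011$. So the squared distance from the state with exact phases is at most $0.011^2+8\cdot10^{-4}<0.04^2$.

Up to a global phase, the exact state is
$$\bigotimes_{i=1}^d\frac1{\sqrt N}\sum_{u_i\in[N]}e^{2\pi\mathrm iu_ix_i/(4\sigma)}|u_i\rangle .$$
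An inverse Fourier transform on register $i$ gives $x_i/(4\sigma)\in[-1/4,1/4]$ within $6/N$ with probability at least $0.9$ (Brassard et al., 2002, Theorem 11). On the actual state, each $x_i$ is therefore obtained within $\rho$ with probability at least $0.86$. Take coordinatewise medians over $O(\log(2d/\zeta))$ repetitions. ∎

### A.3. Proof of Theorem 3.7

**Lemma A.1** (Sampling). *Let $(k,w)$ be random with $0\le k\le\kappa$, $\mathbb Ek\le2$ and $|w|\le b$. For an integer $t\ge1$, the average of $kw$ over $\Lambda\kappa t^2$ independent copies is within $b/(\Gamma t)$ of its mean, except with probability $\zeta$.*

*Proof.* The variance is at most $2\kappa b^2$, and the centered variable is bounded by $2\kappa b$. Bernstein's inequality bounds the failure probability by $2\exp(-\Lambda/(6\Gamma^2))\le\zeta$. ∎

Call a level-$j$ circuit at time $h$ *accurate* if, at every state in its domain, it is within $2^{-j}$ of $\hat V_h$ with probability at least $1-\zeta$.

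**Lemma A.2** (Telescoping). *If $Z_{h,0},\dots,Z_{h,j}$ are accurate, then on the domain of $Z_{h,j}$ the function*
$$e_j(y):=\hat V_h(y)-\sum_{\ell\le j}\mathbb E\Delta Z_{h,\ell}(y)$$
*satisfies $|e_j|\le2^{1-j}$. The same holds for $W$.*

*Proof.* The domains are nested. Run each $Z_{h,\ell}(y)$ once, independently, and form the clipped differences. Their sum has the expectation in the statement. With probability at least $1-(L+1)\zeta$, all runs are within their error bounds. Then nothing is clipped, and the sum equals $Z_{h,j}(y)$. In every case the sum is within 7 of $\hat V_h(y)$. Hence $|e_j|\le2^{-j}+7(L+1)\zeta\le2^{1-j}$. ∎

Call time step $h\ge1$ *sound* if the following hold for all $s,a,j$:

- **(a)** $Z_{h,j}$ and $W_{h,j}$ are accurate;
- **(b)** $\mathbb E_{\nu_{h,j}}k_{h-1|s,a}\le2$;
- **(c)** $|\hat Q_{h-1}(s,a)-r_{h-1}(s,a)-P_{h-1|s,a}^{\mathrm T}\hat V_h|\le5\eta$.

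Step $H$ is sound, since $\mathbb E_{\mu_H}k_{H-1|s,a}\le1$ and all its circuits output 0.

**Lemma A.3.** *If step $h+1$ is sound, then $W_{h,L}$ is accurate. If also $h\ge1$, then step $h$ is sound with probability at least $1-\delta/H$.*

*Proof.* We use (a) and (b) at step $h+1$. They give $\mathbb E_{\nu_{h+1,\ell}}k_{h|s,a}^2\le2\kappa$ and $|X_{h,\ell}|\le2b_\ell$. So the hypotheses of QBME and QREE hold, and $|\hat Q_h|\le14$.

*Sketch and tables.* Apply Lemma A.1 to the sketch, once with the stored $w$ and once with $w=1$. Except with probability $2SA(L+1)\zeta$, for all $s,a,\ell$ we have
$$|\tilde X_{h,\ell}(s,a)-X_{h,\ell}(s,a)|\le3\cdot2^{-m}/\Gamma,$$
and the sketch average of $k_{h|s,a}$ is at most 3. The latter justifies the second-moment bound $27\kappa$. All tables are correct except with probability $L^2\zeta$.

*Property (a).* A level-$j$ estimator of $\hat Q_h(s,a)$ has the following errors, in units of $2^{-j}$.

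- Its at most $2(L+1)$ estimated terms contribute at most $0.02$.
- Replacing $R^{\mathrm T}\hat V_{h+1}$ by the telescoping sum contributes at most $2\xi\le0.25$, by Lemma A.2.
- For a coarse circuit, using the sketch contributes at most $0.03$.
- For a fine circuit $Z_{h,j}$, the omitted levels contribute at most $2^j\sum_{\ell>j+6}2b_\ell<0.1$.

The total is below $1/2$, and the estimator fails with probability at most $\zeta/(8A)$. Lemma 3.3 gives (a). For $W_{h,L}$, this argument uses neither the sketch nor the tables of step $h$.

*Properties (b) and (c).* Fix $k=k_{h-1|s,a}$ and write $\nu_j=\nu_{h,j}$. When $Y_{h,j}$ is drawn, the function $e_{j-1}$ is already fixed. If nothing has failed so far, then $|e_{j-1}|\le2^{2-j}$ on the support of $\nu_{j-1}$, and $\mathbb E_{\nu_{j-1}}k\le2$. Lemma A.1 with $t=2^{L-j}$ then gives
$$|(\mathbb E_{\nu_j}-\mathbb E_{\nu_{j-1}})k|\le1/\Gamma,\qquad|(\mathbb E_{\nu_j}-\mathbb E_{\nu_{j-1}})[ke_{j-1}]|\le4\eta/\Gamma .$$
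These bounds hold for all $s,a$ and $j>m$, except with probability $2SAL\zeta$. Since $\mathbb E_{\nu_m}k\le1$, the first bound proves (b) inductively.

For (c), substitute $\mathbb E\Delta Z_{h,j}=e_{j-1}-e_j$ and use $\nu_m=\mu_h$ to obtain
$$\sum_{\ell=0}^LX_{h-1,\ell}(s,a)-\mathbb E_{\mu_h}[k\hat V_h]=\sum_{j=m+1}^L(\mathbb E_{\nu_j}-\mathbb E_{\nu_{j-1}})[ke_{j-1}]-\mathbb E_{\nu_L}[ke_L].$$
The left side is the difference in (c). The right side has absolute value at most $4m\eta/\Gamma+4\eta\le5\eta$.

The total failure probability is at most $5SA(L+1)^2\zeta\le\delta/H$. ∎

With probability at least $1-\delta$, all steps are therefore sound. By (c) and backward induction, $\|\hat V_h-V_h^*\|_\infty\le5H\eta$. So $W_{h,L}(s)$ is within $6H\eta$ of $V_h^*(s)$, except with probability $\zeta\le\delta/(SH)$.

With probability at least $1-\zeta$, the returned action $a$ is within $3\eta$ of maximizing $\hat Q_h(s,\cdot)$. In that case (c) gives
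$$\hat V_h(s)\le r_h(s,a)+P_{h|s,a}^{\mathrm T}\hat V_{h+1}+8\eta .$$
Clipping does not affect this inequality, because its right side is nonnegative. Averaging over $a$ adds at most $\zeta\le\eta$. Backward induction now gives $\hat V_h\le V_h^{\hat\pi}+9H\eta$. After undoing the scaling, $V_h^*-V_h^{\hat\pi}\le14H^2\eta\le\epsilon$. ∎

### A.4. Proof of Theorem 3.8

Count basic operations, and define
$$c_h=\max_{j\le m}2^{-j}\mathrm{cost}(Z_{h,j}),\quad c_h'=\max_{j\le L}2^{-j}\mathrm{cost}(Z_{h,j}),\quad c_h''=\max_{j\le L}2^{-j}\mathrm{cost}(W_{h,j}).$$
In a level-$j$ estimator, the terms have the following costs.

- A sketch term takes $\tilde O(\sqrt\kappa2^j)$ operations.
- A term $X_{h,\ell}$ uses QREE with $p=2/\kappa$ and $\rho=2^{-j}/(\Gamma b_\ell\kappa)$. It takes $\tilde O(2^{j-\ell})$ calls to $\Delta Z_{h+1,\ell}$ and $\tilde O(\sqrt\kappa2^{j-\ell})$ other operations.
- A term involving $R$ uses QREE with $p=\xi$ and $\rho=2^{-j}/(\Gamma b_\ell)$. It takes $\tilde O(\xi2^{j-\ell})$ calls to $\Delta W_{h+1,\ell}$, where $\ell\le j$, and $\tilde O(2^{j-\ell})$ other operations.

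These counts need no additive constant, because QREE makes no calls when $\rho\ge p$. QMS multiplies them by $\tilde O(\sqrt A)$. All hidden factors, including the sum over levels, are bounded by $\lambda$ for a suitable $c_0$, independently of $h$ and $\xi$. With $\beta=\lambda\sqrt A\ge1$, we get
$$c_h\le\beta(\sqrt\kappa+\xi c_{h+1}),$$
$$c_h'\le\beta(\sqrt\kappa+c_{h+1}+\xi c_{h+1}''),$$
$$c_h''\le\beta(\sqrt\kappa+c_{h+1}'+\xi c_{h+1}'').$$
All three quantities vanish at $h=H$, and $\xi\beta^2\le1/8$. Backward induction yields
$$c_h\le2\beta\sqrt\kappa,\qquad c_h'\le4\beta^2\sqrt\kappa,\qquad c_h''\le6\beta^3\sqrt\kappa .$$
Since $2^L=O(H^2/\epsilon)$, the last bound gives the cost of a request.

The sketch at a level $\ell\le m$ costs $\tilde O(\kappa4^{m-\ell}\cdot\sqrt{\kappa A}\,2^\ell)$. At a level $\ell>m$, it costs $\tilde O(\kappa\cdot\sqrt\kappa A2^\ell)$. Both are $\tilde O(\kappa^{1.5}A2^L)$, since $4^m=2^L$.

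The table for $(j,\ell)$ uses QBME with $d\le\Lambda\kappa A4^{L-j}$, $\sigma=\sqrt{2\kappa}$ and $\rho=2^{\ell-j}/(3\Gamma)\le1$. It makes $\tilde O(\kappa\sqrt A2^{L-\ell})$ calls to $\Delta Z_{h+1,\ell}$, each costing $\tilde O(\sqrt\kappa A2^\ell)$. It also makes $\tilde O(\kappa^{1.5}A2^{2L-j-\ell})$ evaluations of $k$, and $j+\ell>L$ because both levels are fine.

Each time step thus costs $\tilde O((\kappa A)^{1.5}2^L)$. Summing over the time steps proves the theorem. ∎

## B. Proofs for the Generative Model Setting

### B.1. Proofs of Theorems 4.1 and 4.2

**The split is valid.** Excess returns a state with probability $x(s,a)=\sum_y(P_{h|s,a}(y)-\bar P(y))_+$. By Chernoff bounds, the alarm probability $\tau(s,a)$ is at most $\zeta'$ if $x\le\xi/4$, and at least $1-\zeta'$ if $x\ge\xi$. Therefore
$$R_{h|s,a}=(1-\tau(s,a))(P_{h|s,a}-\bar P)_+$$
has mass at most $\xi$ for every row. Also $k\le|\mathcal L|\le\kappa$. Call the resulting split MDP $\mathcal M'$. Each of its rows is obtained from the corresponding row of $\mathcal M$ by deleting mass at most $\tau(s,a)$.

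**The lists are short.** Except with probability $nH\zeta'\le\delta/8$, every appended row has $x>\xi/4$. Appending such a row increases the potential $\sum_y\max_{P\in\mathcal L}P(y)$ by more than $\xi/4$. The potential is at most $C$. So fewer than $\kappa$ rows are appended at each time step, and the algorithm does not abort.

**Alarms become rare.** Fix $h$. The conditional probability of an alarm in a round can only decrease as the list grows. If it exceeds $p$ for the final list, then it exceeded $p$ in every round. The probability that this happens with fewer than $\kappa$ alarms is at most
$$\Pr[\mathrm{Bin}(n,p)<\kappa]\le e^{-np/8}\le\delta/(8H).$$
Hence, except with a further probability $\delta/8$, the final list at every $h$ satisfies
$$\sum_s\chi_h(s)\sum_a\tau(s,a)\le Ap. \tag{1}$$

**The samplers cover every policy.** Let $o_h(s)$ be the probability that a given policy, started at $s_0$, is in state $s$ at time $h$ in $\mathcal M'$. We claim that $o_h\le2\kappa\chi_h$. This holds at $h=0$.

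In step 3, given $s$, the $4A$ trials return $y$ with probability at least
$$4A(1-\xi)^{4A}\cdot\frac1A\sum_aR_{h|s,a}(y)\ge2\sum_aR_{h|s,a}(y),$$
because $\xi\le1/(8A)$. The induction step is therefore
$$o_{h+1}(y)\le\kappa\mu_{h+1}(y)+2\kappa\sum_s\chi_h(s)\sum_aR_{h|s,a}(y)\le2\kappa\chi_{h+1}(y).$$

By (1), every policy loses probability mass at most $2\kappa Ap=\epsilon/(2H^2)$ per step in $\mathcal M'$. Its value from $s_0$ is thus lower in $\mathcal M'$ than in $\mathcal M$ by an amount in $[0,\epsilon/2]$. Theorem 3.7 for $\mathcal M'$ gives both conclusions of Theorem 4.1.

**Cost.** We have $\kappa=\tilde O(CA)$. A basic operation or a Test costs $O(\kappa T)=\tilde O(CA^2)$ queries.

A draw from $\chi_h$ recurses with probability at most $1/2$ at each level. Abort if any of the $nH$ draws recurses more than $\lceil\log_2(8nH/\delta)\rceil$ times. This has probability at most $\delta/8$. Each draw then takes $\tilde O(A)$ basic operations.

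Since $n=\tilde O(C^2A^3H^2/\epsilon)$, building the lists costs $\tilde O(C^3A^6H^3/\epsilon)$ queries. By Theorem 3.8, QMVI adds $\tilde O(C^{2.5}A^5H^3/\epsilon)$, and a request costs $\tilde O(C^{1.5}A^4H^2/\epsilon)$.

The total failure probability, including QMVI and the request $(s_0,0)$, is at most $3\delta/8+\delta/2+\zeta\le\delta$. ∎

### B.2. Proof of Theorem 4.3

**Part 1.** Let all transitions be uniform, let $r_0=0$, and let the rewards $r_1(y)\in\{0,1\}$ be unknown. Then $V_0^*(s_0)$ is the mean of $S$ unknown bits, and $\mathcal G$ can be chosen independently of them. Estimating this mean takes $\Omega(1/\epsilon)$ quantum queries (Nayak & Wu, 1999) and, by the standard sampling bound, $\Omega(1/\epsilon^2)$ classical queries.

**Part 2.** Let every transition lead to one hidden state, and let only the odd states pay 1, at time 1. The algorithm must decide which half of $\mathcal S$ contains a unique marked item. This takes $\Omega(\sqrt S)$ queries (Bennett et al., 1997).

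**Part 3.** We use a combination lock with rich observations, a standard source of classical lower bounds (see Krishnamurthy et al., 2025). We need two known facts.

- *Small ranges* (Zhandry, 2012). Let $F$ be a function with independent values from a distribution $\mathcal D$. Alternatively, draw $J$ samples from $\mathcal D$ and assign each input an independent uniform choice among them. An algorithm making $q$ quantum queries distinguishes these cases with advantage at most $27q^3/J$.
- *Hybrid argument* (Bennett et al., 1997). If two oracles differ only on a set $E$ of inputs, the final states are within distance $2\sum_i\sqrt{w_i(E)}$. Here $w_i(E)$ is the weight of the $i$-th query on $E$ in the run with the first oracle.

*Construction.* Put $t=H-2$ and $J=A^{2t}$. Let
$$N_0=2,\qquad N_{h+1}=400t(AJ)^{h+2}N_h,\qquad S=N_t .$$
Then $\log S=O(H^3\log A)$. Let $\mathcal S=[S]$ and $s_0=0$. At time $h\le t$, the *core* of a state $s$ is $s\bmod N_h$.

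At each such time, a uniformly random half of the cores are *live*, and the others are *dead*. Each core at a time $h<t$ has an independent uniform *key* action. The *target set* of a core $x$ and an action $a$ is the set of live cores at time $h+1$ if $x$ is live and $a$ is its key. Otherwise it is the set of dead cores at time $h+1$.

For each seed $\omega$ in a large finite set, choose $f_h(x,a,\omega)$ independently and uniformly from the target set. The simulator acts as follows, using additional seed bits for its uniform choices.

- At time $h<t$, it draws a uniform $\omega$ and outputs a uniform state with core $f_h(x,a,\omega)$.
- At time $t$, it outputs a uniform odd state if the current core is live, and a uniform even state otherwise.
- At time $H-1$, it outputs a uniform state.

The oracle $\mathcal G$ prepares the uniform superposition over seeds and evaluates the simulator reversibly. The only reward is 1 at odd states at time $H-1$.

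Thus $V_0^*(s_0)$ is 1 if core 0 is live at time 0, and is 0 otherwise. If the seed set is large enough, all transition probabilities are at most $3/S$ with probability $0.99$. A correct algorithm therefore identifies the live initial core with probability at least $0.66$. Suppose that it makes $q\le A^{t/2}/100$ queries.

*Passing to a sparse graph.* Given the live sets and keys, the function $F(\omega)=(f_h(x,a,\omega))_{h,x,a}$ has independent, identically distributed values. One call to $\mathcal G$ uses two queries to $F$. Replacing $F$ by its small-range version changes the success probability by at most $27(2q)^3/J<0.01$.

After this replacement, each triple $(h,x,a)$ has $J$ outgoing *edges*, whose endpoints are independent and uniform in its target set. All consistent configurations of live sets, keys and edges are equally likely, because all target sets at a given time have the same size.

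Call the graph *clean* if no edge reachable from time 0 shares its endpoint with another edge. At time $h$ there are $N_hAJ$ edges, of which at most $2(AJ)^{h+1}$ are reachable. The graph fails to be clean with probability at most
$$\sum_{h<t}2(AJ)^{h+1}\cdot N_hAJ\cdot\frac2{N_{h+1}}=0.01 .$$

*The hidden keys.* Condition on a clean graph, on the assignment of seeds to edges, and on the status and keys of all unreachable cores. The reachable cores form two disjoint trees, and no edge enters them from outside.

Every choice of the live root and of the keys in these trees determines which tree cores are live. It makes exactly $J^h$ of them live at time $h$. So every such choice gives a consistent configuration. The live root and these keys are therefore still independent and uniform. In particular, a given leaf is live with probability $A^{-t}/2$.

Under this conditioning, the oracle depends only on the set $E$ of live leaves. Compare it with the oracle in which all leaves of both trees are dead. The run with that oracle is independent of the live root and the keys. By the hybrid argument and Jensen's inequality, the expected distance between the two final states is at most $2qA^{-t/2}\le0.02$.

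The success probability is thus at most $0.5+0.02+0.01+0.01<0.66$, a contradiction. ∎
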